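# A short proof of the upper bound for a competitive facility location problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel programming; Competitive location; Noncooperative solution; Upper bound

**Abstract.** We consider the location game in which a Leader and then a Follower open uncapacitated facilities, consumers rank the facilities strictly, and profits from service are nonnegative. Beresnev proved that if the Follower resolves ties against the Leader, then a single-level location problem bounds the Leader's profit on all extensions of a partial solution. We give a simpler proof of this theorem in its full generality. Instead of analysing the Follower's noncooperative response, we evaluate the Leader's profit at an optimal response that serves a maximal set of consumers. The choice of this response does not involve the Leader's objective function, which enters only in a final chain of inequalities.

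## 1. Introduction

We consider the competitive facility location problem studied by Beresnev [1]. It is a Stackelberg game between two firms. The Leader opens some facilities. The Follower then opens others and takes over consumers who prefer them. Each firm pays fixed costs for its facilities and maximizes its own profit. The Follower may have several optimal responses, and he is called noncooperative if he selects one that is worst for the Leader.

The branch-and-bound algorithm of [1] depends on an upper bound for the Leader's profit when some of his decisions are fixed. For each consumer $j$ one constructs a set $I_j$ of facilities and counts the Leader's revenue from $j$ only if it is earned in $I_j$. Theorem 1 of [1] states that the resulting single-level problem gives an upper bound.

This approach originates in [2], where the profit from a consumer does not depend on the facility. Beresnev and Melnikov later obtained bounds for models with capacities and uncertain demand [3,4], and a cut generation scheme based on an exponential family of valid inequalities [5]. The test defining $I_j$ compares the cost of one additional facility with the revenue it is certain to bring. Tests of this kind are classical in simple plant location [6,7]. For the use of improving moves of the follower in general bilevel problems, see [8].

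In this paper we reprove Theorem 1 of [1]. The original proof establishes a property of *every* noncooperative response, by modifying that response and following the changes in both objective functions. But the Leader's noncooperative profit is a minimum over the optimal responses, so *one* convenient optimal response is enough to bound it. We take one that serves a maximal set of consumers. The inequalities defining $I_j$ can then be read off from its maximality.

The sets $I_j$, the theorem, and the step of opening one more facility are Beresnev's, and choosing an extremal optimum is a standard device. Our contribution is the shorter argument that this choice permits. It uses no result from the literature. The proof in [1] is the simplest earlier proof known to us, although we have not had access to the full texts of [2–5].

The paper has five sections. Section 2 states the problem. Section 3 constructs the bound and contains the whole proof. Section 4 compares the proof with the original one, and Section 5 concludes.

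## 2. The competitive facility location problem

### 2.1. The model

Let $I$ and $J$ be finite sets of facilities and consumers. Opening facility $i$ costs the Leader $f_i\ge 0$ and the Follower $g_i\ge0$. An infinite cost means that opening is forbidden. Serving consumer $j$ from facility $i$ brings the profit $p_{ij}\ge 0$. Consumer $j$ ranks the facilities by a strict linear order $\succ_j$, where $i\succ_j k$ means that $i$ is better than $k$.

The $(0,1)$-variables $X=((x_i),(x_{ij}))$ record the facilities opened by the Leader and the consumers assigned to them. They satisfy

$$x_i+\sum_{k:\,i\succ_j k}x_{kj}\le 1,\qquad x_{ij}\le x_i,\qquad i\in I,\ j\in J. \tag{1}$$

Given $X$, the Follower solves the following problem $\mathbf F$ in the analogous $(0,1)$-variables $Z=((z_i),(z_{ij}))$:

$$\max_Z\Big\{-\sum_{i\in I}g_iz_i+\sum_{i\in I}\sum_{j\in J}p_{ij}z_{ij}\Big\}; \tag{2}$$

$$x_i+\sum_{k:\,i\succcurlyeq_j k}z_{kj}\le 1,\qquad z_{ij}\le z_i,\qquad i\in I,\ j\in J. \tag{3}$$

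We say that $Z$ *serves* $j$ if $\sum_{i}z_{ij}=1$. Let $U(Z)$ be the set of consumers that $Z$ does not serve. The Leader's profit is

$$L(X,Z)=-\sum_{i\in I}f_ix_i+\sum_{j\in U(Z)}\sum_{i\in I}p_{ij}x_{ij}. \tag{4}$$

For $S\subseteq I$ put

$$N_j(S)=\{k\in I\mid k\succ_j s\text{ for all }s\in S\}.$$

This is the longest initial segment of the ranking of $j$ that avoids $S$. Therefore

$$S\subseteq S'\ \text{ and }\ N_j(S)\cap S'=\emptyset\quad\text{imply}\quad N_j(S)=N_j(S'). \tag{5}$$

Write $A=\{i\in I\mid x_i=1\}$. Constraints (1) say that $x_{ij}=1$ is possible only if $i$ is the best facility of $A$ for $j$. Constraints (3) say exactly that the Follower serves each consumer $j$ at most once, and only from a facility in $N_j(A)$ that he has opened.

### 2.2. Noncooperative and partial solutions

Let $X$ satisfy (1). The pair $(X,\overline Z)$ is a *feasible noncooperative solution* if $\overline Z$ is optimal for $\mathbf F$ and

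$$L(X,\overline Z)\le L(X,Z)\quad\text{for every optimal solution $Z$ to }\mathbf F. \tag{6}$$

A *partial solution* is a vector $y\in\{0,1,*\}^I$, and we put $I^1(y)=\{i\in I\mid y_i=1\}$. We say that $X$ *extends* $y$ if $X$ satisfies (1) and $x_i=y_i$ whenever $y_i\ne *$. The bilevel problem restricted to such $X$ is denoted by $(\mathbf L(y),\mathbf F)$.

## 3. An upper bound for the Leader's profit on subsets of solutions

Fix a partial solution $y$. We first recall the sets $I_j$ of [1]. Given $i\in I$ and $j\in J$, put

$$S=I^1(y)\cup\{i\},\qquad N=N_j(\{i\}),\qquad C_k=\{l\in J\mid k\in N_l(S)\subseteq N\}\quad(k\in N).$$

In the notation of [1], $N$ is $N(i)$ and $C_k$ is $J(k,i)$. By definition, $i\in I_j$ if and only if

**(a)** $y_i\ne0$ and $N\cap I^1(y)=\emptyset$;

**(b)** $g_k>\sum_{l\in C_k}p_{kl}$ for every $k\in N$.

Call an optimal solution to $\mathbf F$ *maximal* if no optimal solution serves a proper superset of its consumers. One exists: take an optimal solution serving the largest number of consumers.

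**Lemma 1.** *Let $X$ extend $y$, and let $Z$ be a maximal optimal solution to $\mathbf F$. If $x_{ij}=1$ and $j\in U(Z)$, then $i\in I_j$.*

**Proof.** We have $i\in S\subseteq A$, and $i$ is the best facility of $A$ for $j$. Hence $N=N_j(S)=N_j(A)$, this set avoids $A$, and (a) holds. By maximality, $Z$ opens no facility in $N$, since such a facility could also serve $j$ at no loss.

Let $k\in N$; we may assume $g_k<\infty$. For every $l\in C_k$, (5) gives $N_l(S)=N_l(A)$, so
$$k\in N_l(A)\subseteq N.$$
Thus $l$ may be served from $k$, and $Z$ does not serve $l$. The Follower can therefore add to $Z$ the facility $k$ together with all consumers in $C_k$. Since $j\in C_k$, the served set grows, so by maximality his profit strictly falls. This is (b). □

For $X$ extending $y$, put

$$B(X)=-\sum_{i\in I}f_ix_i+\sum_{j\in J}\sum_{i\in I_j}p_{ij}x_{ij}.$$

The *estimational problem* of [1] is to maximize $B(X)$ over all such $X$. Let $X^0$ be an optimal solution to it.

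**Theorem 1** (Beresnev [1, Theorem 1]). *Let $y$ be any partial solution. Every feasible noncooperative solution $(X,\overline Z)$ to $(\mathbf L(y),\mathbf F)$ satisfies $L(X,\overline Z)\le B(X^0)$.*

**Proof.** Take a maximal optimal solution $Z$ to $\mathbf F$ for this $X$. By (6), Lemma 1, and $p_{ij}\ge0$,

$$L(X,\overline Z)\le L(X,Z)=-\sum_{i\in I}f_ix_i+\sum_{j\in U(Z)}\sum_{i\in I_j}p_{ij}x_{ij}\le B(X)\le B(X^0).\qquad\square$$

**Remark.** In [1] the Follower's optimal solutions are assumed to serve every consumer $j$ for whom he has opened a facility in $N_j(A)$. Maximal solutions do this automatically, because $p_{ij}\ge 0$. So the proof is valid whether or not (6) is restricted to such solutions.

## 4. Comparison with the original proof

Nothing in this section is needed for Theorem 1.

The proof in [1] first normalizes the Follower's solutions as in the Remark. It then assumes that a noncooperative response leaves the Leader some revenue outside $I_j$, and introduces for each consumer the best facility opened by either side. It builds a new response that serves both $C_k$ and a second, auxiliary set of consumers. One computation shows that this response is optimal for the Follower, and another shows that it is strictly worse for the Leader. A second lemma converts the conclusion, by cases, into an identity for the Leader's revenue.

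Section 3 retains the opening of $k$ for the consumers in $C_k$. It needs no prior normalization, no best facilities of the two sides combined, no auxiliary set of consumers, no computation of the change in the Leader's profit, and no second lemma.

The intermediate result of [1] is not lost, since it follows from Lemma 1.

**Corollary 1** ([1, Lemma 1]). *Let $(X,\overline Z)$ be a feasible noncooperative solution to $(\mathbf L(y),\mathbf F)$. If $p_{ij}x_{ij}>0$ and $i\notin I_j$, then $\overline Z$ serves $j$.*

**Proof.** By finiteness, some maximal optimal solution $Z$ serves all consumers served by $\overline Z$. By Lemma 1 it serves $j$. If $\overline Z$ did not serve $j$, we would have $L(X,Z)\le L(X,\overline Z)-p_{ij}$, contrary to (6). □

Our proof also applies in a setting where that intermediate result is false.

**Corollary 2.** *Replace $p_{ij}$ in (4) by arbitrary real numbers $q_{ij}$, and define noncooperative solutions using this objective function. Keep the profits $p_{ij}\ge0$ in problem $\mathbf F$ and in the definition of $I_j$. Then Theorem 1 holds with $\max\{q_{ij},0\}$ in place of $p_{ij}$ in $B$.*

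**Proof.** Lemma 1 does not involve (4). The chain of inequalities proving Theorem 1 therefore applies, using $\max\{q_{ij},0\}\ge q_{ij}$ for $j\in U(Z)$ and $\max\{q_{ij},0\}\ge0$ for the other consumers. □

**Example.** Let $I=J=\{1,2\}$, and let both consumers prefer facility 2. Put $f_1=f_2=0$, $g_1=1$, $g_2=2$, all $p_{ij}=1$, and $y=(1,0)$. Then $I_1=I_2=\emptyset$ and $B(X^0)=0$. Let the Leader assign both consumers to facility 1. The Follower has exactly two optimal solutions: he does nothing, or he opens facility 2 and serves both consumers. Only the second is maximal. The first leaves the Leader a profit of 2, so the bound does not hold for arbitrary optimal responses.

Now give the Leader the profits $q_{11}=1$ and $q_{12}=-2$. The noncooperative Follower does nothing, and the Leader's profit is $-1\le B(X^0)$, in agreement with Corollary 2. Yet the Leader keeps consumer 1, although $q_{11}x_{11}>0$ and $1\notin I_1$. Thus the analogue of Corollary 1, through which the original proof passes, fails here.

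## 5. Conclusions

We have derived Beresnev's upper bound from one property of the Follower's problem: an optimal response serving a maximal set of consumers takes every consumer $j$ whom the Leader assigns outside $I_j$. Noncooperative behavior is used once, to compare the actual response with this one. In particular, the same bound holds for a Follower who does not know the Leader's profits and resolves ties by serving as many consumers as possible.
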